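\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\h}{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf A ONE-SEQUENCE PROOF OF THE PARAMETRIC VARIATIONAL\\
PRINCIPLE FOR VARIABLE ORDERING STRUCTURES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} This paper gives a short, self-contained proof of the Ekeland-type principle of Bao, Mordukhovich and Soubeyran for vector mappings on complete quasimetric spaces, with a compact parameter set and a transitive variable cone ordering. One descending sequence produces both the Ekeland point and a Pareto minimal value over it. No scalarization, intersection theorem, or existence theorem for efficient points is used, and three of the original assumptions are dropped. The 2013 statement needs one correction: the perturbation direction must lie outside the \emph{closure} of a certain sum of two cones. We prove all the original conclusions under this condition, and also without it when the starting point is an approximate minimizer. An example in $\R^3$ shows that the uncorrected statement is false.}

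\section{Introduction and Motivations}

We begin with the result to be proved and the available ways of approaching it, and then describe the idea that shortens the proof.

{\bf The Variational Principle.} Motivated by goal systems in psychology, Bao, Mordukhovich and Soubeyran \cite[Theorem~3.4]{bms13} extended the Ekeland variational principle \cite{e74} to vector costs $f(x,\omega)$. The ``means'' $x$ run over a quasimetric space, the ``ways'' $\omega\in\Omega(x)$ lie in a compact set, and a cost $p$ is compared with others by a cone $K[p]$ that depends on $p$. Their theorem provides a pair $(x_*,\omega_*)$ with two stability properties:

{\bf(i)} no move to other means is worth its cost;

{\bf(ii)} no other way of using $x_*$ gives a better value.

{\bf Earlier Approaches.} The proof in \cite{bms13} makes three existence arguments in succession. The iteration of \cite{e79} and an intersection of closed sets give $x_*$. An intersection of compact sets gives a provisional parameter $\bar\omega$. Finally, an existence theorem for efficient points from \cite{l89} replaces $\bar\omega$ by $\omega_*$. The same authors later derived related principles from fixed point and minimal point theorems \cite{bms15a,bms15b}, and variable orderings are treated by scalarization in \cite{best17}.

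The shortest route to (i) that we know comes from the ordering principles of Br\'ezis and Browder \cite{bb76} and of Dancs, Heged\H{u}s and Medvegyev \cite{dhm83}, in their versions for product spaces. See G\"opfert, Tammer and Z\u{a}linescu \cite{gtz00} and, for a brief direct proof in metric spaces, Hamel and Z\u{a}linescu \cite[Theorem~3.7]{hz18}. The latter result concludes that every pair below the final one has the same \emph{first} component. Property (ii) then calls for a further tool. This is either a strictly monotone functional, which the present assumptions do not supply, or a second existence argument, usually based on Zorn's lemma; cf.\ \cite{b83,l89}.

{\bf Objectives and Contributions.} We obtain (i) and (ii) together from \emph{one sequence and one estimate}. The idea is to measure a step from $(x,\omega)$ to $(x',\omega')$ by
\[
\text{(cost of moving from $x$ to $x'$)}+\text{(distance from $\omega$ to the ways still reachable after the step)},
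\]
and to take nearly largest steps. Along the resulting sequence the first term is summable. The second tends to zero along a subsequence, since a cluster point of the ways remains reachable forever. Every step from the limiting pair therefore has size zero. The vanishing of the first term is (i), and that of the second gives (ii).

Selecting nearly largest steps is classical \cite{e79,bb76}, and ordering principles with a two-variable function go back to Altman \cite{a82}, Turinici \cite{t84,t89}, and Kang and Park \cite{kp90}. Using closedness only along descending sequences is also standard \cite{gtz00,q13}, and sequential arguments for extremal points of compact metric spaces appear in \cite{t06}. Our contribution is the second term above, which we have not seen used in this way.

The proof does not need continuity of $f(x,\cdot)$, lower semicontinuity of the quasimetric, or uniqueness of limits, all assumed in \cite{bms13}. (Uniqueness of limits is also avoided in a related principle in \cite{bs15}.)

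{\bf A Necessary Correction.} In \cite{bms13} the perturbation direction satisfies $\xi\notin-(\Theta+K[f_0])$, where $\Theta$ is a cone bounding $f$ from below and $f_0$ is the initial cost. The proof given there treats this sum as closed. When it is not closed the statement can fail, as Example~\ref{ex1} shows. We therefore assume $\xi\notin-\cl(\Theta+K[f_0])$, which is the condition that proof actually uses; closures of this kind are customary, cf.\ \cite{gtz00}. These comments concern the November 2013 preprint and not the wording of its journal version.

{\bf Organization.} Section~2 fixes the setting. Section~3 contains the theorem, its complete proof, and the parameter-free case. Section~4 compares the argument with the original one and justifies the correction, and Section~5 concludes.

\section{Quasimetric Spaces and Variable Orderings}

\begin{Definition}{\bf(quasimetrics and completeness).} A {\sc quasimetric} on $X$ is a function $q\colon X\times X\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies $q(x,x'')\le q(x,x')+q(x',x'')$. We write $x_n\to x$ if $q(x_n,x)\to0$. A sequence is {\sc left Cauchy} if $\sup_{m\ge n}q(x_n,x_m)\to0$, and $(X,q)$ is {\sc left-sequentially complete} if every such sequence has a limit.
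\end{Definition}

Let $\Ob$ be a compact subset of a Banach space, let $\Omega\colon X\rightrightarrows\Ob$, and put
\[
Z:=\gph\Omega=\{(x,\omega)\mid\omega\in\Omega(x)\}.
\]
Pairs are always written as $z=(x,\omega)$, $z'=(x',\omega')$, $z_n=(x_n,\omega_n)$, and so on. Convergence of pairs is componentwise, and closedness of sets of pairs is understood sequentially.

Let $P$ be a real topological vector space, $f\colon Z\to P$, and $K\colon P\rightrightarrows P$. Set $F(x):=\{f(x,\omega)\mid\omega\in\Omega(x)\}$ and $\Theta_K:=\bigcap_{p\in P}K[p]$, and define
\[
p'\le_K p\quad\Longleftrightarrow\quad p-p'\in K[p].
\]
The cone is thus always taken at the \emph{right-hand side}. This relation is written $p'\le_{K[p]}p$ in \cite{bms13}.

\begin{Definition}{\bf(exact and approximate minimality).} A point $p\in\Xi\subset P$ is {\sc Pareto minimal}, written $p\in\Min(\Xi;K[p])$, if no other $p'\in\Xi$ satisfies $p'\le_K p$. A pair $z_0\in Z$ is an {\sc approximate $\varepsilon\xi$-minimizer} of $f$ if no $z\in Z$ satisfies $f(z)+\varepsilon\xi\le_K f(z_0)$.
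\end{Definition}

We keep the following \emph{standing assumptions}, each of which is imposed in \cite[Theorem~3.4]{bms13}.\smallskip

{\bf(H1)} $(X,q)$ is left-sequentially complete.

{\bf(H2)} Each $K[p]$ is a closed convex cone with $K[p]\cap(-K[p])=\{0\}$.

{\bf(H3)} The relation $\le_K$ is transitive.

{\bf(H4)} $Z$ is closed and $f$ is level-closed. We use this only in the form
\[
\big[z_n\in Z,\ \ z_n\to z,\ \ f(z_n)\le_K p\ \text{ for all }n\big]\ \Longrightarrow\ \big[z\in Z,\ \ f(z)\le_K p\big].
\]
Given a cone $\Theta\subset P$, we call $f$ \emph{$\Theta$-quasibounded from below} if $f(Z)\subset M+\Theta$ for some bounded set $M\subset P$.

\section{Variational Principle via One Descending Sequence}

\begin{Theorem}{\bf(parametric variational principle).}\label{main} Assume {\bf(H1)}--{\bf(H4)}. Let $\varepsilon,\lambda>0$, $z_0\in Z$, $f_0:=f(z_0)$, and $\xi\in\Theta_K$. Suppose that at least one of the following holds:

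{\bf(a)} $f$ is $\Theta$-quasibounded from below for a cone $\Theta$ with $\xi\notin-\cl(\Theta+K[f_0])$;

{\bf(b)} $z_0$ is an approximate $\varepsilon\xi$-minimizer of $f$.\\[1ex]
Then there is $z_*\in Z$ such that $f_*:=f(z_*)\in\Min(F(x_*);K[f_*])$ and
\begin{align}
f_*+(\varepsilon/\lambda)q(x_0,x_*)\xi&\le_K f_0,\label{c1}\\
f(z)+(\varepsilon/\lambda)q(x_*,x)\xi&\nleq_K f_*\quad\text{for all }z\in Z\text{ with }(x,f(z))\ne(x_*,f_*).\label{c2}
\end{align}
In case {\bf(b)} we also have $q(x_0,x_*)<\lambda$.
\end{Theorem}

\noindent{\bf Proof.} Put $d:=(\varepsilon/\lambda)q$.\smallskip

{\bf Step~1: the preorder.} Let $p'\le_K p$ and $k\in K[p']$. For $t>0$ we have $p'-tk\le_K p'$, so {\bf(H3)} gives $k+(p-p')/t\in K[p]$. Letting $t\to\infty$ shows that $K[p']\subset K[p]$. As $K[p]$ is pointed, it follows that $\le_K$ is antisymmetric. We also get, for real numbers $r,s,t$ with $s\ge0$ and $r\le s+t$,
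\begin{equation}\label{add}
\big[\,p'+s\xi\le_K p,\quad p''+t\xi\le_K p'\,\big]\ \Longrightarrow\ p''+r\xi\le_K p.
\end{equation}
Indeed, the first premise and $\xi\in K[p]$ give $p'\le_K p$. Hence $K[p]$ contains all three terms in
\[
p-p''-r\xi=(p-p'-s\xi)+(p'-p''-t\xi)+(s+t-r)\xi.
\]
Now define a relation on $Z$ by
\[
z'\preceq z\quad\Longleftrightarrow\quad f(z')+d(x,x')\xi\le_K f(z).
\]
It is reflexive, it implies $f(z')\le_K f(z)$, and it is transitive by \eqref{add} and the triangle inequality.\smallskip

{\bf Step~2: descending chains have bounded length.} There is $\tau>0$ such that no $z\in Z$ satisfies $f(z)+\tau\xi\le_K f_0$. In case {\bf(b)} take $\tau=\varepsilon$. In case {\bf(a)}, failure for every $\tau=n=1,2,\ldots$ would give points $p_n$ of the bounded set $M$ with $(f_0-p_n)/n-\xi\in\Theta+K[f_0]$, and hence $-\xi\in\cl(\Theta+K[f_0])$. Repeated use of \eqref{add} now yields
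\begin{equation}\label{len}
\sum_{n<m}d(x_n,x_{n+1})<\tau\quad\text{whenever}\quad z_m\preceq\cdots\preceq z_1\preceq z_0.
\end{equation}

{\bf Step~3: the sequence.} Define the size of a step $z'\preceq z$ by
\begin{equation}\label{rho}
\rho(z,z'):=d(x,x')+\inf\big\{\|\omega-\omega''\|\ \big|\ z''\preceq z'\big\}.
\end{equation}
By \eqref{len}, it is at most $\tau+\diam\Ob$ when $z\preceq z_0$. So for $n=1,3,5,\ldots$ we can successively choose $z_{n+1}\preceq z_n\preceq z_{n-1}$ such that
\begin{equation}\label{sel}
\rho(z,z')\le2\rho(z_n,z_{n+1})\quad\text{whenever}\quad z'\preceq z\preceq z_{n-1}.
\end{equation}
By \eqref{len} the sequence $\{x_n\}$ is left Cauchy, so it has a limit $x_*$. By compactness, $\omega_n$ converges to some $\omega_*$ along an infinite set $N$ of odd indices. Put $z_*:=(x_*,\omega_*)$.

Since $f(z_n)\le_K f(z_m)$ for $n\ge m$, assumption {\bf(H4)} gives $z_*\in Z$ and $f(z_*)\le_K f(z_m)$ for every $m$. For $m\ge n$, combine this with $z_m\preceq z_n$, using \eqref{add} with $t=0$ and the triangle inequality:
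\[
f(z_*)+\big(d(x_n,x_*)-d(x_m,x_*)\big)\xi\le_K f(z_n).
\]
Let $m\to\infty$. Since the cone $K[f(z_n)]$ is closed, we obtain $z_*\preceq z_n$ for all $n$.\smallskip

{\bf Step~4: minimality.} Let $z\preceq z_*$. For $n\in N$, we use \eqref{sel} and then $z_*\preceq z_{n+1}$ to get
\begin{equation}\label{key}
\rho(z_*,z)\le2\rho(z_n,z_{n+1})\le2d(x_n,x_{n+1})+2\|\omega_n-\omega_*\|\longrightarrow0.
\end{equation}
Thus both terms of $\rho(z_*,z)$ vanish. The first shows that \emph{every} $z\preceq z_*$ has $x=x_*$. The second provides pairs $z'_j\preceq z$ with $\omega'_j\to\omega_*$. These pairs also lie below $z_*$, so $x'_j=x_*$ and $z'_j\to z_*$. Since $f(z'_j)\le_K f(z)$, assumption {\bf(H4)} gives $f_*\le_K f(z)$. We also have $f(z)\le_K f_*$, and therefore $f(z)=f_*$.

This proves \eqref{c2}, whose case $x=x_*$ is the Pareto minimality of $f_*$ in $F(x_*)$. The relation $z_*\preceq z_0$ is \eqref{c1}. By \eqref{len} it gives $d(x_0,x_*)<\tau$, which in case {\bf(b)} reads $q(x_0,x_*)<\lambda$.\h

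Theorem~\ref{main} contains \cite[Theorem~3.4]{bms13} exactly as stated there whenever $\Theta+K[f_0]$ is closed. This holds, for instance, if one of these closed convex cones contains the other, or if both are polyhedral cones in $\R^m$. By {\bf(b)}, it also contains the original assertion about approximate minimizers with no correction at all. The remaining case is discussed in Section~\ref{closure}. We next record the counterpart of \cite[Corollary~3.5]{bms13}.

\begin{Corollary}{\bf(the parameter-free case).} Assume {\bf(H1)}--{\bf(H3)}. Let $D\subset X$ be closed, and let $f\colon D\to P$ have closed level sets $\{x\in D\mid f(x)\le_K p\}$. Suppose that $\varepsilon,\lambda>0$, $x_0\in D$, and $\xi\in\Theta_K$ satisfy {\bf(a)} or {\bf(b)}, with $D$ and $x_0$ in place of $Z$ and $z_0$. Then there is $x_*\in D$ such that
\begin{align*}
f(x_*)+(\varepsilon/\lambda)q(x_0,x_*)\xi&\le_K f(x_0),\\
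f(x)+(\varepsilon/\lambda)q(x_*,x)\xi&\nleq_K f(x_*)\quad\text{for all }x\in D\setminus\{x_*\}.
\end{align*}
In case {\bf(b)} we also have $q(x_0,x_*)<\lambda$.
\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{main} with $\Ob=\{0\}$ and $Z=D\times\{0\}$.\h

\section{Discussion of the Proof and the Assumptions}

\subsection{What the Single Sequence Replaces}

{\bf(A) No second existence argument.} With only the first term in \eqref{rho}, the proof above is essentially the usual argument for property (i). The second term costs one convergent subsequence and a few lines in Step~4. It replaces the nested compact sets of parameters in \cite{bms13}, the efficient point theorem, and the transfer of minimality from one cone to another. Only dependent choice is used.\smallskip

\noindent{\bf(B) The process finds the final way.} In \cite{bms13} the parameter $\omega_*$ is selected after the iteration has ended. Here $(x_*,\omega_*)$ is a cluster point of the iterates. In the language of that paper, the succession of worthwhile changes itself approaches both components of the variational trap, along a subsequence.\smallskip

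\noindent{\bf(C) No closed sections.} The original proof intersects the sets $W(z):=\{x'\mid z'\preceq z\text{ for some }\omega'\}$ and asserts that they are closed. Step~3 takes limits only along a descending sequence. This difference matters, because the assumptions do not make $W(z)$ closed.

\begin{Example}{\bf(a section that is not closed).} \rm Let $X=[0,1]$ with the usual metric and no parameter. Take $P=\R^2$, $\Theta=\R^2_+$, $\xi=(1,0)$, and $\varepsilon=\lambda$. Put $K[p]=\R^2_+$ if $p_1\ge0$ and $K[p]=\R_+\xi$ otherwise. Then $p'\le_K p$ forces $p'_1\le p_1$, hence $K[p']\subset K[p]$, and so {\bf(H3)} holds. Define the bounded mapping
\[
f(0)=f(1)=(0,0),\qquad f(x)=(-1,\,x^2-x)\quad\text{for }0<x<1.
\]
Its level set at $p$ is $\{x\mid x^2-x\le p_2\}$ if $p_1\ge0$, and has at most two points if $p_1<0$. Thus {\bf(H1)}--{\bf(H4)} and {\bf(a)} hold, as do the further assumptions of \cite{bms13}. Nevertheless $W(0)=[0,1)$.
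\end{Example}

\subsection{Why the Closure Is Needed}\label{closure}

The only case of \cite[Theorem~3.4]{bms13} not covered by Theorem~\ref{main} has $-\xi$ in the closure of $\Theta+K[f_0]$ but not in the sum itself. In that case the statement is false in general.

\begin{Example}{\bf(failure without the closure).}\label{ex1} \rm Let $X=[0,\infty)$ with the usual metric and no parameter. Take $P=\R^3$, $\varepsilon=\lambda$, $\xi=(0,1,0)$, and
\[
\Theta=\{(a,b,c)\mid a,c\ge0,\ b^2\le ac\},\qquad K[p]\equiv C:=\{(a,b,0)\mid a\le0\le b\}.
\]
Both cones are closed, convex and pointed, and $\xi$ is a unit vector in $C$. A vector of $\Theta+C$ with zero third coordinate has nonnegative second coordinate, so $\xi\notin-(\Theta+C)$. The mapping $f(x)=(x^2,-x,1)$ is continuous and takes its values in $\Theta$. Hence all the assumptions of \cite[Theorem~3.4]{bms13} hold. However, for every $x\in X$ we have $f(x+1)\ne f(x)$ and
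\[
f(x)-f(x+1)-\xi=(-2x-1,0,0)\in C.
\]
So no point satisfies \eqref{c2}, even when it is required only for $f(z)\ne f_*$ as in \cite{bms13}.
\end{Example}

For constant orderings of normed spaces, \emph{every} nonzero direction excluded by {\bf(a)} fails in the same way. In that setting the correction is therefore the weakest possible condition on $\xi$ and the cones.

\begin{Proposition}{\bf(sharpness of the closure condition).} Let $\Theta$ and $C$ be closed convex cones in a normed space $P$, with $C$ pointed. Let $K[p]\equiv C$, and let $\xi\in C\setminus\{0\}$ satisfy $-\xi\in\cl(\Theta+C)$. Then on the complete metric space $X=\{0,1,2,\ldots\}\subset\R$ there is a continuous mapping $f$, $\Theta$-quasibounded from below, such that
\[
f(n+1)+\xi\le_K f(n)\quad\text{and}\quad f(n+1)\ne f(n)\quad\text{for all }n\in X.
\]
In particular, \eqref{c2} with $\varepsilon=\lambda$ fails at every point.
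\end{Proposition}
{\bf Proof.} For $j\ge1$ write $-\xi=\theta_j+c_j+e_j$ with $\theta_j\in\Theta$, $c_j\in C$, and $\|e_j\|\le2^{-j}$. Put $f(n):=\sum_{j=1}^n(\theta_j+e_j)$. Then $f(X)\subset M+\Theta$, where $M$ is the unit ball, and $f(n)-f(n+1)-\xi=c_{n+1}\in C$. The equality $f(n+1)=f(n)$ would give $-\xi\in C$, contrary to pointedness.\h

\section{Conclusion}

With the closure condition in place, the parametric principle of Bao, Mordukhovich and Soubeyran follows from one Ekeland-type iteration. The step size \eqref{rho} records both how far the means move and how far the current way is left behind. The single estimate \eqref{key} then gives stability of the means and Pareto minimality of the value together.

\end{document}
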